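# The Query Complexity of Negative Guidance with Exact Scores via Concave and Convex Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Takagi and Sugiyama pose negative guidance as sampling from $p(x)(1-p(c\mid x))^\lambda$ and give a particle method that is exact in the limit. We determine the worst-case cost of this problem over all algorithms, assuming exact oracles and a known class prior $\pi$. More generally, we treat targets $p(x)\varphi(p(c\mid x))$ for any continuous $\varphi\ge0$ whose convex envelope is positive at $\pi$. The cost is governed by the ratio $J$ of the concave to the convex envelope of $\varphi$ at $\pi$. Let a query return either the noisy densities and scores at a point, or one sample from an affine combination of the base and conditional laws. Then the minimax total variation error after $n$ queries is $(1-1/J)^{\Theta(n)}$, up to an absolute constant factor, in every dimension. For the avoidance target with $\lambda>0$ and unrestricted posteriors, $J=(1-\pi)^{-|\lambda-1|}$. For large $J$, producing $N$ nearly independent samples takes $\Theta(NJ)$ queries, so interaction between particles saves at most a constant factor. The lower bounds hold for a known one-dimensional Gaussian base density, with adaptive queries of infinite precision. With scores alone, under non-degeneracy and regularity conditions, $J$ queries suffice up to a factor polynomial in the dimension and in logarithms of the other parameters.

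## 1 Introduction

Negative guidance steers a pretrained diffusion model for $p(x)$ away from an undesired condition $c$. Takagi and Sugiyama [1] give the task an explicit goal, the avoidance density

$$
\nu(x)\propto p(x)\,(1-p(c\mid x))^{\lambda},\qquad \lambda\ge 0. \tag{1}
$$

Their method, PU Steering, learns $p(c\mid x)$ by Positive–Unlabeled (PU) classification inside a Sequential Monte Carlo (SMC) sampler. An analysis variant converges as the particle counts grow, for every $\lambda$. The proof bounds the incremental weights by a multiple of $\delta^{-\lambda}$, where $\delta\le p(c\mid x)\le1-\delta$, and gives no rate.

At $\lambda=1$, however, no particle population is needed. With exact scores and vanishing step size, one trajectory of Dynamic Negative Guidance (DNG) [2] already has law (1). Can a better algorithm achieve this at other strengths? Scores at high noise carry global information about the data, and exact scores on any open set determine the whole distribution. An impossibility proof must therefore limit what finitely many real-valued answers can reveal.

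We answer the question in terms of one number. Write $\varphi(y)=(1-y)^\lambda$. Among posteriors with mean $\pi=p(c)$, let $A$ and $B$ be the largest and smallest possible values of $\mathbb E_p\,\varphi(p(c\mid X))$. A region attaining $A$ and a region attaining $B$ can look alike once a little noise is added, although the target weights them in the ratio $J=A/B$. We show that exact scores give no fast way to find the heavy regions, and that $J$ is the correct cost.

**Our contributions.**

- For exact oracles and a known prior, we prove that the minimax cost of one sample is $\Theta(J\log(1/\varepsilon))$ when $J\ge2$ and $\varepsilon\le1/100$. The result covers continuous links $\varphi$ of any number of concepts, and every promised lower bound on the normalizing constant.
- We prove that no algorithm amortizes this cost over nearly independent samples, beyond a constant factor.
- We reduce $n$ exact queries to $16n$ queries of hidden bits. The reduction rests on counting zeros of signed Gaussian mixtures and needs no score error.
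- Under non-degeneracy and regularity conditions, we implement the optimal sampler from scores alone, with overhead polynomial in the dimension and in logarithmic terms.

## 2 Existing Guarantees and Lower Bounds

**Diffusion models.** Let $g_t$ be the density of $\mathcal N(0,tI_d)$. Write $p_t=p*g_t$ and $p_0=p$. The score at noise level $t$ is $\nabla\log p_t$. The variance-preserving convention of [1] differs by a known rescaling.

**Guidance and particle corrections.** DNG obtains the score of $p_t(\cdot\mid\neg c)$ from the unconditional and conditional scores [2]. Rescaling a guidance term does not in general sample the corresponding powered density [3]. SMC corrections remove this bias in the particle limit [1, 4].

**Lower bounds for reweighting.** Block and Polyanskiy [5] determine, up to logarithms, how many independent proposals are needed to select a sample from a target. Block and Shetty [6] treat unnormalized ratios. Golowich et al. [7] bound myopic particle filters, and Zhu and Lu [8] bound search with token and reward oracles. These models do not offer smoothed scores at arbitrary points. Gupta et al. [9] prove computational hardness of diffusion posterior sampling under a cryptographic assumption.

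**Lower bounds for score queries.** Xun and Price [10], Wang and Zhang [11], and Chen et al. [12] prove dimension-dependent bounds for unguided sampling. Their arguments use the permitted score error to hide an alternative distribution. Gaussian priors are a classical tool against exact linear measurements [13], and Zou and Wang [14] use Gaussian observations to handle coalescing derivative queries in a different sampling problem.

**Structural limitations.** Hardness results for a general reward do not directly apply to (1). Here the reward comes from a second diffusion model, whose scores make $\lambda=1$ easy even when $\neg c$ is rare. We know of no earlier lower bound for (1) that allows these scores.

## 3 Proposed Method: Envelope Sampling

### 3.1 Common Framework

**Instances.** We allow $k\ge1$ concepts $c_1,\dots,c_k$. The algorithm knows:

- a compact convex set $K\subset[0,1]^k$ of admissible posterior values;
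- a prior $\pi$ such that $\pi+[-\rho,\rho]^k\subset K$ for some $\rho>0$;
- a continuous link $\varphi:K\to[0,\infty)$.

An *instance* is a positive $C^2$ density $p$ on $\mathbb R^d$ together with a $C^2$ posterior $\eta:\mathbb R^d\to K$ satisfying $\mathbb E_p\eta=\pi$. Its conditional densities are $p(x\mid c_i)=\eta_i(x)p(x)/\pi_i$. Its target is

$$
\nu=\frac{\varphi(\eta)\,p}{Z},\qquad Z=\mathbb E_p\,\varphi(\eta).
$$

The noisy posterior $\eta_t=((\eta p)*g_t)/p_t$ also takes values in $K$. The setting of [1] corresponds to $k=1$, $K=[\delta,1-\delta]$ and $\varphi(y)=(1-y)^\lambda$.

**Envelopes.** Over $K$-valued random variables $Y$ with mean $\pi$, define

$$
A=\max\mathbb E\varphi(Y),\qquad B=\min\mathbb E\varphi(Y).
$$

These are the concave and convex envelopes of $\varphi$ at $\pi$. Optimizing over posteriors with a given mean is the concavification idea of Bayesian persuasion [15]. Every instance has $B\le Z\le A$, and there is an affine function $\ell$ with $\ell\ge\varphi$ on $K$ and $\ell(\pi)=A$.

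**Algorithm 1 (envelope sampling).** Repeat until acceptance:

1. Draw $X$ from the density $\ell(\eta)p/A$.
2. Accept $X$ with probability $\varphi(\eta(X))/\ell(\eta(X))$.

This is ordinary rejection sampling with the best affine proposal. An accepted point has law $\nu$, and each trial succeeds with probability $Z/A$.

### 3.2 Full-Oracle Setting

An algorithm may be randomized and adaptive, with unlimited computation. Each of the following operations costs one query.

- **Evaluate** at any $x\in\mathbb R^d$ and $t\ge0$. The reply consists of the exact values of $p_t(x)$ and $\eta_t(x)$ and their spatial derivatives up to order two.
- **Draw** with any affine $w$ such that $w\ge0$ on $K$ and $w(\pi)=1$. The reply is a fresh sample from $w(\eta)p$.

Evaluations supply all scores, their Jacobians, and the Bayes classifier that PU learning estimates. Draws supply unlabeled samples, reference samples, and true negative samples. A trial of Algorithm 1 uses two queries.

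### 3.3 Score-Based Setting

Here a query at $(x,t)$, with $t>0$, returns only $\nabla\log p_t(x)$ and the $k$ conditional scores. The proposal remains accessible because affine reweighting commutes with noising:

$$
(w(\eta)p)*g_t=w(\eta_t)\,p_t. \tag{2}
$$

The case $w(y)\propto1-y$ is the identity behind DNG. Appendix B.5 recovers the right side of (2) from scores and uses it to reverse the diffusion.

## 4 Theoretical Analysis

**Assumptions.** Fix $z\in[B,A]$ with $z>0$, and consider all instances with $Z\ge z$. When $B>0$, the choice $z=B$ imposes no restriction. Put

$$
J=A/z,\qquad \theta=1-1/J.
$$

Let $\varepsilon_n$ be the infimum, over algorithms making at most $n$ full-oracle queries, of the worst-case total variation (TV) distance between the output law and $\nu$.

**Full-oracle setting.** The lower bound has three steps.

**Step 1.** We cut the line into cells of equal Gaussian mass. In each cell the posterior oscillates rapidly around $\pi$. A hidden bit determines whether the cell average of $\varphi(\eta)$ is near $A$ or near $z$. Small random bumps at the cell edges form part of the instance.

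**Step 2.** Any linear combination of $n$ evaluations integrates the instance against a function with at most $8n$ turning points. On a cell where this function is monotone, the randomness of the bumps overwhelms the effect of the bit. As a result, the entire interaction can be simulated by reading $16n$ bits.

**Step 3.** If the bits are independent with mean $u$, the probability that the simulator outputs a heavy cell is a polynomial in $u$. The correct probability is a rational function with a nearby pole. Comparing their derivatives bounds the error.

**Theorem 1 (Minimax cost).** *Let $d\ge1$. If $J=1$, one query gives an exact sample. If $J>1$, the following hold for all $n,N\ge1$.*

*(a) The minimax error satisfies*

$$
\tfrac1{44}\,\theta^{5000n}\le\varepsilon_n\le\theta^{\lfloor n/2\rfloor}.
$$

*In particular, for $J\ge2$ and $\varepsilon\le1/100$, error $\varepsilon$ takes $\Theta(J\log(1/\varepsilon))$ queries, with absolute constants.*

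*(b) If an algorithm makes at most $n$ queries and outputs $N$ points, its worst-case TV distance from $\nu^{\otimes N}$ is at least*

$$
1-12\sqrt{\frac{n+N}{NJ}}.
$$

*In particular, for $J\ge1200$, joint error $1/2$ takes $\Theta(NJ)$ queries.*

*Both lower bounds hold when $p=\mathcal N(0,I_d)$ is known.*

Algorithm 1 does not use $z$. It is therefore optimal, up to constants, for all of these promises at once.

**Extension to the score-based setting.** We now assume, for some $\delta>0$ and $G,R,L\ge1$, that:

1. $K\subset[\delta,1]^k$, and $\varphi/A$ is $G$-Lipschitz in the supremum norm;
2. $\mathbb E_p|X|^2\le R^2$, $\int|\nabla p|\le L$, and each $\eta_i$ is $L$-Lipschitz.

**Theorem 2 (Scores alone).** *Consider instances with $Z\ge z$ that satisfy conditions 1 and 2. For $\varepsilon\in(0,1/2]$, put $\Xi=\log\frac{e\,dkGRLJ}{\delta\rho\varepsilon}$. There is an absolute constant $C$ such that:*

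*(a) at most $CJ(d\,\Xi)^C$ exact score queries suffice for TV error $\varepsilon$;*

*(b) if $J\ge2$, $\varepsilon\le1/100$, $R^2\ge d$ and $L\ge(dkGJ/(\rho\varepsilon))^C$, then $\Omega(J\log(1/\varepsilon))$ queries are necessary.*

The hard instances need only a polynomially large Lipschitz constant, and the upper bound depends on its logarithm. In fixed dimension, the two parts therefore agree up to polylogarithmic factors.

## 5 Examples

We take $z=B$ throughout this section.

### 5.1 The Avoidance Target

Let $K=[\delta,1-\delta]$, $\bar\pi=1-\pi$ and $\lambda>0$. One envelope of $(1-y)^\lambda$ is the function itself. The other is its chord, whose value at $\pi$ is

$$
C_\lambda=\frac{(\bar\pi-\delta)(1-\delta)^\lambda+(\pi-\delta)\delta^\lambda}{1-2\delta}.
$$

Hence $J=C_\lambda/\bar\pi^\lambda$ for $\lambda\ge1$, and $J=\bar\pi^\lambda/C_\lambda$ for $\lambda\le1$. At $\delta=0$ this becomes

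$$
J=(1-\pi)^{-|\lambda-1|}.
$$

The proposal is then $p(\cdot\mid\neg c)$ for $\lambda\ge1$, and $(1-\lambda)p+\lambda\,p(\cdot\mid\neg c)$ for $\lambda<1$.

**Exactness at a finite budget.** Strict convexity or concavity gives $J>1$ unless $\lambda\in\{0,1\}$. At every other strength, no algorithm with a fixed query budget is exact on all instances.

**Dependence on strength.** Bounded posteriors do not prevent exponential growth. For $\pi=1/2$, $\delta=1/10$ and $\lambda\ge1$, we get $J=(1.8^\lambda+0.2^\lambda)/2$. This is $1.64$ at $\lambda=2$ and about $6000$ at $\lambda=16$.

**Dependence on non-degeneracy.** For fixed $\lambda>0$ and $\delta\to0$, we have $C_\lambda\asymp\delta^\lambda+\bar\pi-\delta$. It follows that

$$
\sup_\pi J\asymp
\begin{cases}
\delta^{-\lambda(1-\lambda)},&0<\lambda<1,\\
\delta^{-(\lambda-1)},&\lambda\ge1.
\end{cases}
$$

These orders are attained at $\bar\pi=\delta^\lambda$ and $\bar\pi=2\delta$, respectively. They show exactly how far the factor $\delta^{-\lambda}$ in the weight bound of [1] can be improved upon as a sampling cost.

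**Particle methods.** With exact scores, PU Steering with $M$ particles, $N_{\rm ref}$ references and $T$ steps uses $O((M+N_{\rm ref})T)$ queries. For $J\ge2$ and $\varepsilon\le1/100$, worst-case error $\varepsilon$ for (1) therefore requires

$$
(M+N_{\rm ref})T=\Omega(J\log(1/\varepsilon)).
$$

This holds for every classifier, proposal and resampling rule built from those queries.

### 5.2 Several Concepts

For possibly overlapping concepts, take $K=[0,1]^k$ and $\varphi(y)=\prod_i(1-y_i)$. Then

$$
1-\sum_iy_i\le\varphi(y)\le\min_i(1-y_i),
$$

with equality for disjoint and for nested indicators, respectively. If $\sum_i\pi_i<1$, this gives

$$
J=\frac{1-\max_i\pi_i}{1-\sum_i\pi_i}.
$$

Two avoidance factors that each have $J=1$ can thus have arbitrarily large cost together.

### 5.3 Other Guidance Targets

Classifier-free guidance nominally targets the link $y^\lambda$. On $K=[0,1]$ with $\lambda>0$, this has $J=\pi^{-|\lambda-1|}$. Its sign-flipped version nominally targets $y^{-\lambda}$. On $K=[\delta,1-\delta]$, this has $J\sim(1-\pi)(\pi/\delta)^\lambda$ as $\delta\to0$. The cost of (1) stays bounded in the same limit, which is a reason to prefer the target of [1].

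## 6 Limitations and Future Work

**Scope of the lower bound.** The result is minimax, and the hard instances depend on the query budget. It concerns the data-level density (1). The theorem in [1] concerns the analogous tilt of a fixed discretized sampler, and we do not give a rate for that variant. Our proof of the factor $\log(1/\varepsilon)$ uses that $Z$ is not known exactly.

**Score error and dimension.** Theorem 2 uses exact scores and exact arithmetic. We have not optimized its polynomial in $d$ or the constants in Theorem 1. Signed combinations of learned models may amplify their errors, and the optimal trade-off between accuracy and cost remains open.

**References alone.** The lower bounds allow reference samples, but the upper bounds need the posterior or the conditional scores. With references alone, learning the posterior may add to the cost.

## 7 Conclusion

With exact oracles and a known prior, the worst-case cost of reweighting a diffusion model by a function of its class posterior is determined by the ratio of two envelopes. For negative guidance, this ratio explains why strength one is special and how the cost grows away from it. Independent rejection sampling from an affine combination of the available models attains the optimal rate.

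## References

[1] H. Takagi and M. Sugiyama. Asymptotically exact negative guidance of diffusion models via positive–unlabeled learning. arXiv:2610.19802, 2026.

[2] F. Koulischer, J. Deleu, G. Raya, T. Demeester, and L. Ambrogioni. Dynamic negative guidance of diffusion models. ICLR, 2025.

[3] A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. TMLR, 2025.

[4] L. Wu, B. Trippe, C. Naesseth, D. Blei, and J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. NeurIPS, 2023.

[5] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

[6] A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

[7] N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

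[8] Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

[9] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[10] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[11] S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

[12] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

[13] J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[14] Z. Zou and M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

[15] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

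[16] A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. STOC, 2010.

[17] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[18] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[19] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. ICML, 2026.

## A Extended Preliminaries

**Envelopes.** The convex hull of the graph of $\varphi$ is compact, and its slice above $\pi$ is $[B,A]$. By Carathéodory's theorem, every value in $[B,A]$ equals $\mathbb E\varphi(Y)$ for some $Y$ with mean $\pi$ and at most $k+2$ atoms. Since $\pi$ is interior, the concave envelope has a supergradient there, which gives $\ell$.

If $w$ is affine, $w\ge0$ on $K$ and $w(\pi)=1$, then nonnegativity on $\pi+[-\rho,\rho]^k$ gives

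$$
|w(y)-w(y')|\le|y-y'|_\infty/\rho. \tag{3}
$$

Taking $w=\ell/A$ and using $\rho\le1/2$ shows that $\max_K\varphi\le2A/\rho$.

**Zeros of Gaussian combinations.** We use the following result of Kalai, Moitra and Valiant [16].

> A nontrivial real linear combination of $m$ univariate Gaussian densities with pairwise distinct variances has at most $2(m-1)$ real zeros.

**Total variation.** We use three elementary facts.

- Normalizing nonnegative functions $f,f'$ gives laws within TV distance $\|f-f'\|_1/\|f\|_1$.
- The laws $\mathcal N(a,\sigma^2I)$ and $\mathcal N(a',\sigma^2I)$ are within TV distance $|a-a'|/\sigma$.
- For two sequential experiments, uniform bounds on the TV distances between their conditional steps add up.

## B Proof and Technical Detail

In B.1–B.4 we assume $J>1$, $d=1$ and $p=g_1$. For $d>1$, take the product with $\mathcal N(0,I_{d-1})$ and let $\eta$ depend on the first coordinate. Every query to the product can be answered with one query to the one-dimensional instance.

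### B.1 Hard Instances

Fix $n,N\ge1$ and $0<\tau\le\theta/8$. Choose $0<\rho_1\le\tau\rho$ such that $|\varphi(\pi+y)-\varphi(\pi)|\le\tau z$ whenever $|y|_\infty\le\rho_1$. Set

$$
\zeta=\frac{z\theta}{8},\qquad
\gamma=\frac{\rho\theta}{96J},\qquad
S=16n+N+\Big\lceil\frac{NJ^2}{\tau^2}\Big\rceil,
$$

$$
\sigma=\rho_1\sqrt{\frac{\tau}{2Sk}},\qquad
W=\Big\lceil\frac{18n\sqrt k\,S^2}{\gamma\sigma\tau}\Big\rceil,\qquad
\kappa=\frac6{\gamma W}.
$$

**Lemma 3 (Two profiles).** *There are smooth maps $P_0,P_1:[0,1]\to K$, with slope $O(kW/\gamma)$ in each coordinate, such that for $\iota\in\{0,1\}$,*

$$
P_\iota=\pi\ \text{ on }[0,\gamma]\cup[1-\gamma,1],\qquad
\int_0^1P_\iota=\pi,\qquad
\sup_v\Big|\int_0^v(P_\iota-\pi)\Big|_\infty\le\frac1W.
$$

*Let $a_\iota=\int_0^1\varphi(P_\iota)$, $J'=a_1/a_0$ and $\theta'=1-1/J'$. Then $a_1>a_0\ge z+\zeta$, $\theta'\ge\theta^2$, and $J/2\le J'\le J$.*

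*Proof.* Put $y_0=z+2\zeta$ and $y_1=A$, both in $[B,A]$. Choose a law with at most $k+2$ atoms, mean $\pi$, and $\varphi$-mean $y_\iota$.

Define a step function equal to $\pi$ outside $[2\gamma,1-2\gamma]$. Divide that interval into $W$ equal blocks, and divide each block among the atoms in proportion to their probabilities. Every block has mean $\pi$. The antiderivative of the step function minus $\pi$ is therefore bounded by $1/W$ and vanishes outside the interval.

Convolve with a smooth probability density supported within $\gamma/(W(k+3))$ of zero. The result $P_\iota$ takes values in $K$ by convexity, and it has the stated slope and the three displayed properties.

There are at most $W(k+3)$ jumps, so smoothing changes the function on a set of measure at most $2\gamma$. The two margins have total length $4\gamma$. Hence

$$
|a_\iota-y_\iota|\le6\gamma\max\varphi\le\zeta.
$$

This gives $a_0\ge z+\zeta$ and

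$$
a_1-a_0\ge A-z-4\zeta=A\theta\Big(1-\frac1{2J}\Big)\ge A\theta^2.
$$

Also $a_1\le A$ by the definition of $A$. Thus $\theta'\ge\theta^2$ and $J'\le J$. Finally, $1/J'\le1-\theta^2\le2/J$. ∎

**Cells.** Let $\Phi$ be the standard normal distribution function. Cell $j\in\{1,\dots,S\}$ is the interval on which the local coordinate $v=S\Phi(x)-j+1$ lies in $(0,1]$. On each cell, $p\,dx=dv/S$.

For $b\in\{0,1\}^S$, define $\eta^b=P_{b_j}(v)$ on cell $j$. Then

$$
\eta^b=\eta^0+\sum_jb_j\Delta_j,
$$

where $\Delta_j=(P_1-P_0)(v)$ on cell $j$ and $\Delta_j=0$ elsewhere. Let $\nu^b$ be the target for $\eta^b$.

**Random bumps.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\int\chi\ge1/2$. Each cell receives two bumps, $\chi(v/\gamma)$ and $\chi((1-v)/\gamma)$. Denote the $2S$ bumps by $\psi_\alpha$. They have disjoint supports and equal integrals against $p$, and $\eta^b=\pi$ on their supports.

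Independently for each of the $k$ coordinates, draw a vector from $\mathcal N(0,\sigma^2I_{2S})$ and project it onto the hyperplane of zero sum. This gives coefficients $\xi_\alpha\in\mathbb R^k$. Define

$$
\eta^{b,\xi}=\eta^b+\sum_\alpha\xi_\alpha\psi_\alpha.
$$

This function is smooth and has mean exactly $\pi$. By Chebyshev's inequality, the event $\mathcal G=\{\max_\alpha|\xi_\alpha|_\infty\le\rho_1\}$ has probability at least $1-\tau$.

On $\mathcal G$, the function $\eta^{b,\xi}$ takes values in $K$, and $|\varphi(\eta^{b,\xi})-\varphi(\eta^b)|\le\tau z\le\zeta$ pointwise. It is therefore an instance with $Z\ge z$, and its target satisfies

$$
\mathrm{TV}(\nu^{b,\xi},\nu^b)\le\tau. \tag{4}
$$

### B.2 Exact Evaluations Expose Few Cells

Since $p$ is known, an evaluation at $(x,t)$ is equivalent to applying the three linear functionals

$$
f\mapsto\partial_x^r\big((fp)*g_t\big)(x),\qquad r=0,1,2,
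$$

to each coordinate of $\eta$. Let $V$ be the span of $\Lambda_0(f)=\int fp$ and the functionals of $n'$ evaluations. On $V$ define the semi-inner product

$$
\langle\Lambda,\Lambda'\rangle=\sum_\alpha\Lambda(\psi_\alpha)\Lambda'(\psi_\alpha),
$$

with seminorm $\|\cdot\|$.

**Lemma 4 (One functional).** *For each $\Lambda\in V$, at most $8n'$ cells satisfy $|\Lambda(\Delta_j)|_\infty>\kappa\|\Lambda\|$.*

*Proof.* We may assume that all noise levels are positive. Indeed, $\Delta_j$ and $\psi_\alpha$ are smooth and compactly supported, so replacing $t=0$ by a sufficiently small $t>0$ preserves the finitely many strict inequalities.

Then $\Lambda(f)=\int Ffp$, where $F$ is a constant plus a combination of $n'$ Gaussian densities and their first two derivatives.

Suppose that $F$ is monotone on cell $j$. Let $\psi_-$ and $\psi_+$ be the bumps of that cell. By the mean value theorem for integrals, their supports contain points $x_-$ and $x_+$ with

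$$
|F(x_\pm)|\le\frac{2S}{\gamma}|\Lambda(\psi_\pm)|.
$$

The core $\{\gamma\le v\le1-\gamma\}$ lies between these points. By monotonicity, the variation of $F$ on the core is at most $2\sqrt2\,S\|\Lambda\|/\gamma$.

The antiderivative of $P_1-P_0$ vanishes outside the core and is bounded by $2/W$. Integration by parts gives

$$
|\Lambda(\Delta_j)|_\infty
\le\frac{2}{SW}\cdot\frac{2\sqrt2\,S\|\Lambda\|}{\gamma}
\le\kappa\|\Lambda\|.
$$

So $F'$ takes both signs in every cell counted by the lemma. There is no such cell if $n'=0$.

For $n'\ge1$, choose two points with opposite signs of $F'$ in each such cell. The function $F'$ combines derivatives of order at most three of $n'$ Gaussians. Replace these derivatives by finite differences using four translates of each Gaussian, and then perturb the variances to make them distinct.

This produces a combination of at most $4n'$ Gaussians that has the same signs as $F'$ at all the chosen points. It has a zero in each of the cells. By [16], there are at most $2(4n'-1)$ of them. ∎

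An algorithm can combine its replies in a different way for each cell, so we need a bound for the whole space. Define the set of *exposed* cells

$$
E(V)=\big\{j:\ |\Lambda(\Delta_j)|_\infty>S\kappa\|\Lambda\|\ \text{ for some }\Lambda\in V\big\}.
$$

This set increases with $V$.

**Lemma 5 (All functionals).** $|E(V)|\le16n'$.

*Proof.* For each $j\in E(V)$, choose $\Lambda_j\in V$ with $|\Lambda_j(\Delta_j)|_\infty=1$ and $\|\Lambda_j\|<1/(S\kappa)$. Let $\Lambda=\sum_{j\in E(V)}\pm\Lambda_j$, with independent uniform signs. Then $\kappa\|\Lambda\|<1$ for every choice of signs.

Fix all signs except the $j$th. The two possible values of $\Lambda(\Delta_j)$ are at distance two, so at least one has norm at least one. Taking expectations, some choice of signs has $|\Lambda(\Delta_j)|_\infty\ge1$ for at least half of the exposed cells. Lemma 4 finishes the proof. ∎

### B.3 Reduction to Bit Queries

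**Proposition 6 (Simulation).** *For every algorithm making at most $n$ queries, there is a randomized procedure that reads at most $16n$ bits of $b$ and has the following property. For every $b$, its output law is within TV distance $(n+2)\tau$ of the algorithm's output law on $\eta^{b,\xi}$, where $\xi$ is drawn conditionally on $\mathcal G$.*

*Proof.* Extend the algorithm arbitrarily, within its budget, to replies that no valid instance would give. We change the experiment three times.

**Step 1: Draws.** Answer every draw from $w(\eta^b)p$. By (3) and $\rho_1\le\tau\rho$, this changes the output law by at most $n\tau$.

Each cell has mass exactly $1/S$ under $w(\eta^b)p$, because both profiles have mean $\pi$. A draw can thus be generated by choosing a uniform cell $j$, reading $b_j$, and sampling $v$ from the density $w(P_{b_j}(v))$.

**Step 2: Conditioning.** Remove the conditioning on $\mathcal G$, and continue to answer evaluations by their linear formulas. This costs at most $\tau$.

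**Step 3: Evaluations.** Process the at most $3n$ functionals one at a time. Treat $\Lambda_0$ as already answered, with reply $\pi$.

Write the next functional as $\Lambda=\Lambda^\parallel+\Lambda^\perp$, where $\Lambda^\parallel$ is a combination of earlier functionals and $\Lambda^\perp$ is orthogonal to all of them. Use the coefficients of least Euclidean norm. Let $Y^\parallel$ be the same combination of the earlier replies.

For fixed $b$, each reply reveals the component of each coordinate of $\xi$ in a direction determined by the past. By induction, the components orthogonal to all revealed directions remain independent centered Gaussians of variance $\sigma^2$. The draws reveal nothing further about $\xi$ after Step 1. Given the history, the next reply therefore has law

$$
\mathcal N\Big(Y^\parallel+\Lambda^\perp(\eta^0)+\sum_{j=1}^Sb_j\Lambda^\perp(\Delta_j),\ \ \sigma^2\|\Lambda^\perp\|^2I_k\Big). \tag{5}
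$$

Let $V$ be the span of all functionals so far, including $\Lambda$. The simulator reads the bits in $E(V)$ and samples from (5) with the sum restricted to $E(V)$. Since $\Lambda^\perp\in V$, the omitted terms have total Euclidean norm at most $\sqrt k\,S^2\kappa\|\Lambda^\perp\|$.

If $\|\Lambda^\perp\|=0$, the two conditional laws coincide. Otherwise, their TV distance is at most $\sqrt k\,S^2\kappa/\sigma\le\tau/(3n)$. This holds at every history, so Step 3 costs at most $\tau$.

The exposed sets are nested. By Lemma 5, the total number of bits read is at most $16$ times the number of evaluations plus the number of draws. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** A trial of Algorithm 1 fails with probability at most $\theta$. Stopping after $\lfloor n/2\rfloor$ trials proves the upper bound in (a). Collecting $N$ samples takes at most $NJ$ trials in expectation, so $\lceil2NJ\rceil$ trials give joint error at most $1/2$.

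If $J=1$, then $Z=A$, so $\varphi(\eta)=\ell(\eta)$ almost everywhere. The first draw is then exact.

**Random bits.** For the lower bounds, let the bits be independent Bernoulli$(u)$ variables. Call cell $j$ *heavy* if $b_j=1$, and put

$$
\Gamma(u)=\frac{J'u}{1+(J'-1)u}.
$$

The heavy cells have $\nu^b$-mass $\Gamma(\bar b)$, where $\bar b$ is the average of the bits. Since $\Gamma$ is $J$-Lipschitz on $[0,1]$,

$$
\mathbb E|\Gamma(\bar b)-\Gamma(u)|\le\frac{J}{2\sqrt S}\le\tau. \tag{6}
$$

**Lower bound in (a).** Take $N=1$ and an algorithm with worst-case error $\varepsilon$. Let $Q(u)$ be the probability that its simulator outputs a point in a heavy cell. Proposition 6, (4) and (6) give

$$
\sup_{u\in[0,1]}|Q(u)-\Gamma(u)|\le\varepsilon':=\varepsilon+(n+4)\tau. \tag{7}
$$

Let the simulator also read the bit of its output cell, and pad its run to exactly $m=16n+1$ distinct bits. These bits are independent Bernoulli$(u)$ variables, even though their positions are chosen adaptively. As in the theory of Bernoulli factories [17],

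$$
Q(u)=\sum_{\omega\in\{0,1\}^m}h(\omega)\,u^{|\omega|}(1-u)^{m-|\omega|},
$$

where $h(\omega)\in[0,1]$ does not depend on $u$.

The derivative $Q^{(r)}$ is a sum of at most $m^r$ mixed partial derivatives of the multilinear extension of $h$. Each is bounded by $2^r$. Hence $|Q^{(r)}|\le(2m)^r$ on $[0,1]$, and $Q^{(r)}=0$ for $r>m$.

On $[0,1/J']$ and for $r\ge1$, direct differentiation gives

$$
|\Gamma^{(r)}(u)|=\frac{r!\,J'(J'-1)^{r-1}}{(1+(J'-1)u)^{r+1}}
\ge\frac{r!\,(J')^r(\theta')^{r-1}}{2^{r+1}}.
$$

Take the $r$th forward difference of $\Gamma-Q$ at zero, with step $1/(rJ')$. By (7), its absolute value is at most $2^r\varepsilon'$. It also equals $(rJ')^{-r}(\Gamma-Q)^{(r)}(u_*)$ for some $u_*\in[0,1/J']$. Using $r!\ge(r/e)^r$, we obtain

$$
2^r\varepsilon'\ge\frac12(\theta')^{r-1}(2e)^{-r}-\mathbf 1_{\{r\le m\}}\Big(\frac{2m}{rJ'}\Big)^r. \tag{8}
$$

If $J'\ge2$, take $r=\lceil16em/J'\rceil$. The first term in (8) is at least $(4e)^{-r}$, and the second is at most $(8e)^{-r}$. Therefore

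$$
\varepsilon'\ge\tfrac12(8e)^{-r}\ge\tfrac1{44}e^{-134m/J'}\ge\tfrac1{44}(\theta')^{134m}.
$$

If $J'<2$, take $r=m+1$. Since $\theta'<1/2$ and $4e<16$,

$$
\varepsilon'\ge\tfrac12(\theta')^m(4e)^{-m-1}\ge\tfrac1{44}(\theta')^{5m}.
$$

In both cases, $\theta'\ge\theta^2$ and $m\le17n$ imply

$$
\varepsilon+(n+4)\tau\ge\tfrac1{44}\theta^{5000n}. \tag{9}
$$

Letting $\tau\to0$ proves the bound. The statement about query counts follows because $1/J\le\log(1/\theta)\le2/J$ for $J\ge2$.

**Lower bound in (b).** Let $\varepsilon$ be the worst-case joint error. Let $Y\in[0,N]$ count the distinct heavy cells that contain an output.

The simulator can determine $Y$ after reading at most $16n+N$ bits. Each new bit equals one with conditional probability $u$. Hence, under the simulator,

$$
\mathbb E[Y/N]\le u\bar m,\qquad\bar m=\frac{16n+N}{N}.
$$

Under $(\nu^b)^{\otimes N}$, each cell has one-sample mass at most $J/S$. The expected number of pairs of outputs sharing a cell is thus at most $N^2J/(2S)\le N\tau$. With (6), this gives $\mathbb E[Y/N]\ge\Gamma(u)-2\tau$ for true samples.

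Proposition 6 and (4) now yield

$$
\varepsilon+(n+N+4)\tau\ge\Gamma(u)-u\bar m\ge1-\frac1{J'u}-u\bar m.
$$

Choose $u=(\bar mJ')^{-1/2}\le1$. The right side becomes $1-2\sqrt{\bar m/J'}$, and $\bar m/J'\le32(n+N)/(NJ)$. Letting $\tau\to0$ proves the bound. At $\varepsilon=1/2$ it gives $n\ge N(J/576-1)$, which is $\Omega(NJ)$ for $J\ge1200$. ∎

### B.5 Extension to the Score-Based Setting

Computing likelihoods from scores goes back to [18], and rejection steps for high-accuracy diffusion sampling appear in [19]. We give simple versions that also apply to signed combinations of models.

**Lemma 7 (Densities from scores).** *Let $\mu$ be a probability measure with second moment at most $R_1^2$, and let $|x|\le R_1$. Suppose that $\mu_t(x)/g_t(0)\ge e^{-D}$ for a known $D\ge1$. For $\tau\in(0,1)$, the value $\log\mu_t(x)$ can be computed within $\tau$ from $O(dD\,\Xi_0^2)$ nonadaptive score queries, where $\Xi_0=\log(2+D(1+R_1^2/t)/\tau)$.*

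*Proof.* For $X\sim\mu$, put $Y=|x-X|^2/2$ and

$$
H(\beta)=\mathbb Ee^{-\beta Y}=\frac{\mu_{1/\beta}(x)}{g_{1/\beta}(0)}.
$$

Write $\mathbb E_\beta$ for expectation under the law tilted by $e^{-\beta Y}$, and set $\bar Y(\beta)=\mathbb E_\beta Y$. Then $\log H(1/t)=-\int_0^{1/t}\bar Y(\beta)\,d\beta$. Differentiating the Gaussian kernel shows that, with $s=1/\beta$,

$$
2\bar Y(\beta)=ds+s^2\big(\Delta\log\mu_s(x)+|\nabla\log\mu_s(x)|^2\big). \tag{10}
$$

Since $0\le\bar Y\le\mathbb EY\le2R_1^2$, the range $\beta\le\tau/(4R_1^2)$ contributes at most $\tau/2$ and can be dropped.

For $\beta\le1/t$, we have $\mathbb E_\beta e^{\beta Y}=1/H(\beta)\le e^D$. By Jensen's inequality, for complex $|\omega|\le\beta/(4D)$,

$$
|H(\beta+\omega)/H(\beta)-1|\le e^{1/4}-1.
$$

The logarithm of this ratio is thus analytic and bounded by $1/2$ on that disk. Cauchy's estimate gives $|\bar Y(\beta+\omega)|\le4D/\beta$ for $|\omega|\le\beta/(8D)$.

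Split the remaining range into $O(D\,\Xi_0)$ intervals, each of length at most $1/(32D)$ times its left endpoint. By Cauchy's estimate again, integrating the interpolant of $\bar Y$ at $r$ nodes has error at most $3^{-r}$ on each interval. So $r=O(\Xi_0)$ makes the total quadrature error at most $\tau/4$.

It remains to approximate the Laplacian in (10). We have

$$
\frac{\mu_s(x+\omega e_i)}{\mu_s(x)}=e^{-\omega^2/(2s)}\,\mathbb E_\beta e^{\omega(X-x)_i/s},
\qquad
\frac{|\omega||X-x|}{s}\le\frac{\beta Y}{8D}+\frac{4D|\omega|^2}{s}.
$$

The same argument shows that the logarithm of this ratio is analytic and bounded by one for $|\omega|^2\le s/(32D)$. Its third derivative near zero therefore has a bound known in advance. Forward differences of the score, using $d+1$ queries per node, give the Laplacian to any prescribed accuracy. Choose that accuracy so that the total contribution is at most $\tau/4$. ∎

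**Proof of Theorem 2(a).** Let $w=(1+\ell/A)/2$ and $q=w(\eta)p$. By (3), $1/2\le w\le1/\rho$ on $K$. The function $\varphi/(2Aw)$ takes values in $[0,1]$ and is $(G+1/\rho)$-Lipschitz.

**Step 1: Early stopping.** Condition 2 gives

$$
\|p_t-p\|_1\le L\sqrt{dt},\qquad\|\eta_{t,i}\,p_t-\eta_i\,p\|_1\le2L\sqrt{dt}.
$$

Thus $\int p\,|\eta_t-\eta|_\infty\le3kL\sqrt{dt}$. Since $\max\varphi\le2AG$,

$$
\|\varphi(\eta_t)p_t-\varphi(\eta)p\|_1\le5kAGL\sqrt{dt}.
$$

Choose $t_0$ so that the right side equals $\varepsilon z/4$. The target at level $t_0$ is then within $\varepsilon/4$ of $\nu$, and its normalizing constant is at least $3z/4$.

By (2), we can sample this target by drawing from $q_{t_0}$ and accepting with probability $\varphi(\eta_{t_0})/(2Aw(\eta_{t_0}))$. Each trial succeeds with probability at least $3/(8J)$. Hence $n_0=\lceil3J\log(4/\varepsilon)\rceil$ trials all fail with probability at most $\varepsilon/4$.

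**Step 2: Sampling $q_{t_0}$ from density values.** For absolute constants $C_1,C_2\ge1$ fixed below, set

$$
\tau=e^{-C_1\Xi},\qquad D=C_2d\log(1/\tau),\qquad h=\frac1{4D^2},\qquad T=\frac{R^2}{\rho\tau^2}.
$$

Use the grid $t_0(1+h)^j$, stopped when it first reaches $T$. It has $O(D^3)$ points. At the last point $t$, we have $\mathrm{TV}(q_t,g_t)\le\mathbb E_q|X|/\sqrt T\le\tau$, so we start from $g_t$.

For consecutive levels $s$ and $t=(1+h)s$, the exact reverse kernel from $y$ has density $g_{hs}(x-y)\,q_s(x)/q_t(y)$. Propose $x\sim\mathcal N(y,hsI)$ and accept with probability

$$
\min\Big\{1,\frac{q_s(x)}{6q_t(y)}\Big\}.
$$

Allow $\lceil12\log(1/\tau)\rceil$ attempts.

To analyze this step, let $X\sim q$, $x=X+\sqrt s\,Z_1$ and $y=x+\sqrt{hs}\,Z_2$, with independent standard Gaussians $Z_1,Z_2$. The ratio $U=g_t(y-X)/g_s(x-X)$ satisfies

$$
\mathbb E[U\mid x,y]=\frac{q_t(y)}{q_s(x)},\qquad
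\log U\ge-\frac{dh}2-\sqrt h\,|Z_1||Z_2|-\frac h2|Z_2|^2.
$$

For large $C_2$, both $|Z_i|^2\le D$ with probability at least $1-\tau$, and then $U\ge1/e$. By Markov's inequality, $\mathbb P(U\ge1/e\mid x,y)\ge1/2$ except with probability $2\tau$. Outside that event, $q_s(x)/q_t(y)\le2e<6$.

Let $\epsilon(y)$ be the probability under the exact reverse kernel that this ratio exceeds six, so that $\mathbb E\,\epsilon(y)\le2\tau$. The accepted law is within $\epsilon(y)$ of the exact kernel, and each attempt succeeds with probability at least $(1-\epsilon(y))/6$. Since $\mathbb P(\epsilon(y)>1/2)\le4\tau$, the capped step has average TV error at most $7\tau$ over $y\sim q_t$. We can therefore couple the whole procedure to the exact reverse chain, with failure probability $O(D^3\tau)$.

**Step 3: Obtaining the density values.** Along the exact chain, generate all proposals in advance of the acceptance decisions. Every point $x$ at which we need a density at level $s$ then has law $q_{s'}$, for some $s'$ with $t_0\le s\le s'\le\min\{2s,4T\}$.

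Put $R_1^2=(R^2/\rho+4dT)/\tau$. Then $|x|\le R_1$ except with probability $\tau$, and we abort otherwise. Since $q_{s'}\le p_{s'}/\rho$,

$$
\mathbb P\Big(|x|\le R_1,\ \frac{p_{s'}(x)}{g_{s'}(0)}<e^{-D/4}\Big)
\le\frac{e^{-D/4}}\rho\Big(\frac{2R_1}{\sqrt{t_0}}\Big)^d\le\tau.
$$

The last inequality holds for a sufficiently large $C_2$, independently of $C_1$. Outside these events, Jensen's inequality gives

$$
\frac{p_s(x)}{g_s(0)}\ge\Big(\frac{p_{s'}(x)}{g_{s'}(0)}\Big)^{s'/s}\ge e^{-D/2}.
$$

Each conditional density is at least $\delta p$ and has second moment at most $R^2/\delta\le R_1^2$. As $\delta\ge e^{-D/2}$, Lemma 7 applies to all $k+1$ densities. It computes them with relative error $O(\tau)$ using $D^{O(1)}$ queries.

Because $\pi$ is known, this gives $\eta_s(x)$ within $O(\tau)$ in the supremum norm. Replace the estimate by a nearest point of $K$. Using $w\ge1/2$ and (3), we obtain $q_s(x)$ with relative error $O(\tau/\rho)$. Every acceptance probability is therefore accurate to $O((G+1/\rho)\tau)$.

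**Step 4: Conclusion.** Summed over all trials and attempts, the coupling errors are at most $n_0D^{O(1)}(G+1/\rho)\tau$. For a sufficiently large absolute $C_1$, this is at most $\varepsilon/2$. With Step 1, the total error is at most $\varepsilon$. The number of queries is $n_0D^{O(1)}\le CJ(d\,\Xi)^C$. ∎

**Proof of Theorem 2(b).** A score query can be answered from one evaluation. We may assume $1\le n\le J\log(1/\varepsilon)$, since a larger $n$ already satisfies the claim. Use the construction of B.1 with

$$
N=1,\qquad\tau=\frac{\varepsilon}{n+4},\qquad\rho_1=\tau\min\Big\{\rho,\frac1{GJ}\Big\}.
$$

This is permitted because $\theta\ge1/2$. The base density has second moment $d$ and $\int|\nabla p|\le\sqrt d$. On $\mathcal G$, each coordinate of $\eta^{b,\xi}$ has Lipschitz constant $O(SkW/\gamma)$, which is bounded by a fixed polynomial in $kGJ/(\rho\varepsilon)$.

The hard instances therefore satisfy condition 2. Inequality (9) gives $2\varepsilon\ge\theta^{5000n}/44$, and so

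$$
n\ge\frac{J}{10^4}\log\frac1{88\varepsilon}=\Omega\Big(J\log\frac1\varepsilon\Big).
$$

An algorithm with no queries is also excluded. It would have $Q(u)=u$ in (7), whereas $\theta'\ge1/4$ gives $\Gamma(1/2)-1/2\ge1/14>2\varepsilon$. ∎
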